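# A Tight Memory–Regret Tradeoff for Linear Time-Invariant Distributed Online Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed online convex optimization with Lipschitz costs when all agents run the same stable, linear, time-invariant, nearest-neighbor recursion on $k$ stored vectors. The coefficients are fixed in advance, and only a scalar penalty may be tuned to the network and the horizon $T$. On cycles, the distributed online alternating direction method of multipliers (ADMM) is such a recursion, with $k=2$. We prove that, for long horizons, every such recursion has individual regret $\Omega(N^2\sqrt T)$ on the cycle with $N$ agents, with a constant depending on the recursion. The known bound for the ADMM on cycles is therefore optimal in this class, although algorithms designed for the given network attain $N^{3/2}\sqrt T$ up to a logarithmic factor. If the coefficients may depend on an upper bound $n$ on $N$, the smallest possible loss over $N^{3/2}\sqrt T$, at the worst $N\le n$, is a factor $n^{1/(4k-2)}$, up to factors polynomial in $k$. A variant of the ADMM with $k-1$ leaky multipliers attains this on all connected graphs.**

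***Index Terms*—Distributed optimization, fundamental limitations, online learning, regret.**

## I. Introduction

In distributed online optimization, the agents of a network repeatedly commit to decisions before seeing their private costs. The individual regret of an agent measures how well its decisions would have served the whole network. Akbari, Gharesifard, and Linder [1] proved that a distributed online ADMM has individual regret $\mathcal O(MN\sqrt T)$ on a connected graph with $N$ vertices and $M$ edges. Their method uses no spectral information, and $N$ and $T$ enter it only through a scalar penalty. They also ask whether it could store fewer variables [1, Remark 4.8].

Better regret is possible when the dynamics are designed for the network. Wan *et al.* [2] obtain $\mathcal O(N\rho^{-1/4}\sqrt{T\log N})$, using a momentum and a block length computed from the spectral gap $\rho$. They also prove the lower bound $\Omega(N\rho^{-1/4}\sqrt T)=\Omega(N^{3/2}\sqrt T)$ on cycles; see [3] and [4] for extensions. These lower bounds rest on communication delay and leave a gap of $\sqrt N$ to the bound of [1].

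In this note, we close that gap for stable linear time-invariant algorithms with one tunable penalty, over long horizons. No such algorithm with fixed coefficients improves on $N^2\sqrt T$ on cycles, however many variables it stores. One with $k$ variables, designed for all networks with at most $n$ agents, loses a factor of order $n^{1/(4k-2)}$ over $N^{3/2}\sqrt T$ on some cycle, and this exponent is attained.

The closest earlier results concern averaging. Olshevsky and Tsitsiklis [5] show that smooth updates of one variable need $\Omega(N^2)$ steps on a path, and ask what extra variables can achieve. Momentum gives linear time when $N$ is known up to a constant factor [6]. Sarlette [7] shows, for a family of linear schemes, that further memory cannot improve the worst rate over a known spectral interval. In our problem each network is compared with its own benchmark, and every additional variable helps. Time-varying coefficients, as in [8], lie outside our model.

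We follow [9] and [10] in using Fourier analysis on cycles; those papers bound the noise variance of static and first-order controllers. Combining several damping rates is an idea from the modeling of seismic attenuation [11], and it also appears in aggregated momentum [12]. Our main contribution is the lower bound for arbitrary $k$ and the resulting exact exponent.

### A. Preliminaries

We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$. The imaginary unit is $\mathrm i$. Integrals written $\int$ and the norm $\|\cdot\|_2$ refer to the uniform probability measure on the unit circle $\mathbb T$. The Euclidean norm is $\|\cdot\|$. Eigenvalues are counted with algebraic multiplicity.

*Harmonic Analysis:* We use two classical facts [13]. Bernstein's inequality states that a trigonometric polynomial $u$ of degree at most $t$ satisfies $\max_{\mathbb R}|u'|\le t\max_{\mathbb R}|u|$. Positivity of the Fejér kernel gives
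$$\operatorname{Re}\sum_{t=1}^{p-1}(1-t/p)\zeta^t\ge-\tfrac12,\qquad |\zeta|\le1. \tag{1}$$

*Graph Theory:* Graphs are undirected and connected, and $\mathcal C_N$ is the cycle on $\mathbb Z/N\mathbb Z$, $N\ge3$. An edge $ij$ has weight $w_{ij}=1/(2\max\{\deg i,\deg j\})$. The Laplacian $P$, given by $(P\mathbf z)_i=\sum_jw_{ij}(z_i-z_j)$, has its eigenvalues in $[0,1]$, and $\rho$ is the smallest positive one. On $\mathcal C_N$ the eigenvalues are $\sin^2(\theta_l/2)$, where $\theta_l=2\pi l/N$ and $-N/2<l\le N/2$.

## II. Problem Statement

At time $t\in\{1,\dots,T\}$, agent $i$ selects $z_i(t)\in\mathbb R^d$ and then learns a convex $L$-Lipschitz function $f_i^t:\mathbb R^d\to\mathbb R$. We assume that $\sum_{t,i}f_i^t$ has a minimizer $z^\star$ with $\|z^\star\|\le D$. The individual regret of agent $j$ and its mean over the agents are
$$\mathsf R^j(T)=\sum_{t=1}^T\sum_{i=1}^N\big(f_i^t(z_j(t))-f_i^t(z^\star)\big),\qquad \bar{\mathsf R}(T)=\frac1N\sum_{j=1}^N\mathsf R^j(T).$$
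For an algorithm with penalty $\beta$, let $\bar{\mathsf R}^\star(T,\beta)$ be the supremum of $\bar{\mathsf R}(T)$ over all such costs. Our lower bounds concern $\bar{\mathsf R}^\star$, so they also hold for the worst agent. They need only $d=1$. The upper bounds hold for every $d$.

## III. Linear Rules and the Distributed Online ADMM

### A. Linear Rules

A *linear rule of order $k$* consists of matrices $A_s\in\mathbb R^{k\times k}$ and $B_s\in\mathbb R^{k\times1}$, for $s\in\{-1,0,1\}$, and $C\in\mathbb R^{1\times k}$. With penalty $\beta>0$, it runs on $\mathcal C_N$, in each coordinate, as
$$x_i(t+1)=\sum_{s=-1}^1\Big(A_sx_{i+s}(t)-\frac1\beta B_sg_{i+s}(t)\Big),\qquad z_i(t)=Cx_i(t), \tag{2}$$
where $x_i(1)=0$ and $g_i(t)\in\partial f_i^t(y_i(t))$. The rule is either *explicit*, with $y_i(t)=z_i(t)$, or *implicit*, with $y_i(t)=z_i(t+1)$. An implicit rule must determine its trajectory uniquely, as proximal steps do.

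Define
$$A(\theta)=\sum_sA_se^{\mathrm is\theta},\qquad B(\theta)=\sum_sB_se^{\mathrm is\theta},\qquad h_t(\theta)=CA(\theta)^{t-1}B(\theta).$$
The impulse response $h_t$ is a trigonometric polynomial of degree at most $t$. The rule is *admissible* on $\mathcal C_N$ if the following hold.

1) *Stability:* The spectral radius of $A(\theta_l)$ is less than $1$ for $l\neq0$, and at most $1$ for $l=0$.
2) *Normalization:* $h_t(0)\to1$ as $t\to\infty$.

The second condition fixes the meaning of $\beta$: a gradient $g$ given once to all agents eventually moves their decisions by $-g/\beta$.

A *Laplacian rule* runs on any graph, as
$$\mathbf x(t+1)=(I\otimes A'+P\otimes A'')\mathbf x(t)-\beta^{-1}(I\otimes B'+P\otimes B'')\mathbf g(t),\qquad z_i(t)=Cx_i(t).$$
It is admissible on a graph if the same conditions hold for $A'+\mu A''$ and $B'+\mu B''$, with the eigenvalues $\mu$ of $P$ in place of the $\theta_l$. On cycles it is a special case of (2).

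*Example 3.1:* Run the ADMM of [1] on $\mathcal C_N$ from zero, with its penalty set to $\beta/2$. Its edge variables satisfy $\xi_{ij}=-(z_i+z_j)/2$ and $\lambda_{ij}(t)=\lambda_{ij}(t-1)+\beta(z_i(t)-z_j(t))/4$. With $\lambda_i=\beta^{-1}\sum_j\lambda_{ij}$, the method becomes
$$\begin{aligned}\boldsymbol\lambda(t)&=\boldsymbol\lambda(t-1)+P\mathbf z(t),\\ \mathbf z(t+1)&=\mathbf z(t)-P\mathbf z(t)-\boldsymbol\lambda(t)-\mathbf g(t)/\beta.\end{aligned} \tag{3}$$
This is an implicit rule of order two, with state $(z_i(t),\lambda_i(t-1))$. Its characteristic polynomial is $r^2-2(1-\mu)r+1-\mu$, whose roots have modulus $\sqrt{1-\mu}$, and $h_t(0)=1$. Hence it is admissible on every cycle. Similarly, the unprojected distributed subgradient method with a constant step has order one.

### B. ADMM With Leaky Multipliers

Given $k\ge1$ and a bound $n$ on the number of agents, set
$$K=(3n)^{1/(2k-1)},\qquad a_m=K^{-2m},\quad m=0,\dots,k-1.$$
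We replace the multiplier in (3) by multipliers that forget at the rates $a_m$.

1) *Initialization:* $z_i(1)=0$ and $\lambda_{m,i}(0)=0$.
2) *Updates:* For $t\ge1$,
$$\lambda_{m,i}(t)=(1-a_m)\lambda_{m,i}(t-1)+\sum_jw_{ij}\big(z_i(t)-z_j(t)\big), \tag{4}$$
$$z_i(t+1)=\operatorname*{argmin}_z\ f_i^t(z)+\frac\beta2\Big\|z-z_i(t)+\frac1k\sum_{m=0}^{k-1}\lambda_{m,i}(t)\Big\|^2. \tag{5}$$

Since $a_0=1$, the variable $\lambda_{0,i}$ need not be stored. Thus (4)–(5) is an implicit Laplacian rule of order $k$. Each agent transmits only $z_i(t)$.

## IV. Regret Bounds for Linear Rules

Our main result is the following lower bound.

*Theorem 4.1:* Fix a linear rule of order $k$. The bounds below hold for all $\beta>0$ and all $T\ge T_0$, where $T_0$ depends only on the rule and on $N$.

(a) Let $b$ be the minimum of $1$ and of $|1-r|$ over the eigenvalues $r\ne1$ of $A(0)$. On every cycle $\mathcal C_N$ on which the rule is admissible,
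$$\bar{\mathsf R}^\star(T,\beta)\gtrsim k^{-7/2}\sqrt b\;N^2LD\sqrt T.$$

(b) Let $n\ge4$, and let the rule be admissible on $\mathcal C_N$ for every power of two $N\in[4,n]$. On one of these cycles,
$$\bar{\mathsf R}^\star(T,\beta)\gtrsim k^{-7/2}\,n^{1/(4k-2)}\,N^{3/2}LD\sqrt T.$$

The algorithm of Section III-B attains the exponent in (b).

*Theorem 4.2:* On every graph with $2\le N\le n$ vertices, the rule (4)–(5) is admissible and, for all $\beta$, $T$, and $j$,
$$\mathsf R^j(T)\le N\Big(\frac{\beta D^2}2+85kKN\frac{L^2T}\beta\Big),\qquad \bar{\mathsf R}(T)\le N\Big(\frac{\beta D^2}2+\frac{25kK}{\sqrt\rho}\frac{L^2T}\beta\Big). \tag{6}$$
Minimizing the respective right-hand sides over $\beta$ gives
$$\begin{aligned}\mathsf R^j(T)&\le23\sqrt k\,n^{1/(4k-2)}\,N^{3/2}LD\sqrt T,\\ \bar{\mathsf R}(T)&\le13\sqrt k\,n^{1/(4k-2)}\,N\rho^{-1/4}LD\sqrt T.\end{aligned}$$

For Laplacian rules, the exponent in the last bound remains sharp when the size of the network is known exactly and only its topology is unknown.

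*Corollary 4.3:* Let $n\ge4$ be a power of two, and let a Laplacian rule of order $k$ be admissible on all graphs with exactly $n$ vertices. On one of these graphs, for all sufficiently large $T$ and all $\beta>0$,
$$\bar{\mathsf R}^\star(T,\beta)\gtrsim k^{-7/2}\,n^{1/(4k-2)}\,n\rho^{-1/4}LD\sqrt T.$$

By Example 3.1 and Theorem 4.1(a), the order $MN\sqrt T$ in [1] is exact on cycles. Neither a different penalty nor a different fixed admissible rule improves it.

The idea of the lower bound is that each eigenvalue $r\neq1$ of $A(0)$ supplies one time scale, $1/|1-r|$. A wave whose period is far from all these time scales is only weakly damped, and the costs can drive it to resonance. With at most $k-1$ time scales, some period is always exposed. Lemmas 4.4–4.7 make this precise, and Lemma 4.8 serves the upper bound.

In Lemmas 4.4–4.7, we fix a rule that is admissible on $\mathcal C_N$. By the Cayley–Hamilton theorem, $(h_t(\theta))_{t\ge1}$ satisfies the linear recurrence given by the characteristic polynomial of $A(\theta)$. Since $h_t(0)\to1$, the number $1$ is an eigenvalue of $A(0)$, and $\varepsilon_t=h_t(0)-1$ satisfies the same recurrence as $h_t(0)$. Since $\varepsilon_t\to0$, it has no component belonging to a root of modulus one. It therefore satisfies the recurrence given by the eigenvalues in the open unit disk, and decays geometrically.

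It follows that
$$H_l(\zeta)=\sum_{t\ge1}h_t(\theta_l)\zeta^t\quad(l\ne0),\qquad E(\zeta)=\sum_{t\ge1}\varepsilon_t\zeta^t$$
are holomorphic near the closed unit disk. Define the *gain*
$$\Gamma=\max\Big\{\max_{l\ne0}\max_{\mathbb T}|H_l|,\ \max_{\mathbb T}\big(\tfrac12-\operatorname{Re}E\big)\Big\}.$$
Then $\Gamma\ge\frac12$, because $\int E=0$, and $W=\Gamma+\operatorname{Re}E$ is positive on $\mathbb T$.

*Lemma 4.4:* There is $T_0$, depending only on the rule and on $N$, such that for all $T\ge T_0$ and $\beta>0$,
$$\bar{\mathsf R}^\star(T,\beta)\gtrsim N\Gamma L^2T/\beta\qquad\text{and}\qquad\bar{\mathsf R}^\star(T,\beta)\gtrsim NLD\sqrt{\Gamma T}. \tag{7}$$

*Proof:* For the first inequality, suppose first that $\Gamma=|H_l(\zeta)|$ with $l\ne0$ and $\zeta=e^{-\mathrm i\omega}$. Drive (2) with the input $u_i(t)=\frac L2\cos(\omega t+\theta_li+\psi)$ in place of $g_i(t)$. The output is
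$$z_i(t)=-\frac L{2\beta}\operatorname{Re}\big(e^{\mathrm i(\omega t+\theta_li+\psi)}S_t\big),\qquad S_t=\sum_{s=1}^{t-1}h_s(\theta_l)\zeta^s\to H_l(\zeta).$$
The points $e^{\mathrm i\theta_li}$ are uniformly distributed over at least two equally spaced points of $\mathbb T$. Hence, for each $t$, at least $N/3$ agents have $y_i(t)\le0$ and at least $N/3$ have $y_i(t)\ge0$. For $\gamma>0$, set
$$f_i^t(z)=u_i(t)z+\frac L2\Big(\mathbf 1_{\{y_i(t)\le0\}}(z-\gamma)_++\mathbf 1_{\{y_i(t)\ge0\}}(-z-\gamma)_+\Big).$$
This function is convex and $L$-Lipschitz, and it has derivative $u_i(t)$ at $y_i(t)$. These costs therefore generate the trajectory above.

As $\sum_iu_i(t)=0$, we have $\sum_if_i^t(z)\ge\frac{NL}6(|z|-\gamma)_+$, with equality at $z=0$. So $z^\star=0$ is a minimizer. The average of $\bar{\mathsf R}(T)$ over $\psi\in[0,2\pi]$ is at least
$$\frac{NL}6\sum_{t=1}^T\Big(\frac{L|S_t|}{\pi\beta}-\gamma\Big).$$
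Letting $\gamma\to0$ gives the claim for large $T$.

Otherwise, by continuity, some root of unity $\zeta=e^{-\mathrm i\omega}\ne1$ has $\frac12-\operatorname{Re}E(\zeta)\ge\Gamma/2$. Let $T'\le T$ be the largest multiple of its order. Give every agent the cost $L\cos(\omega t+\psi)z$ for $t\le T'$, and zero afterwards. The total cost vanishes identically, so we may take $z^\star=0$. The average of $\bar{\mathsf R}(T)$ over $\psi$ is
$$-\frac{NL^2}{2\beta}\sum_{t=1}^{T'}\operatorname{Re}\sum_{s=1}^{t-1}h_s(0)\zeta^s.$$
The inner sums have Cesàro limit $\zeta/(1-\zeta)+E(\zeta)$, whose real part is $-\frac12+\operatorname{Re}E(\zeta)\le-\Gamma/2$. This completes the proof of the first inequality.

The second follows from the first if $\beta\le(L/D)\sqrt{\Gamma T}$. For larger $\beta$, let $t_1=\lfloor\sqrt{\Gamma T}/4\rfloor$. Give every agent the cost $L|z-D|$ for $t\le t_1$, and zero afterwards. For large $T$, we have $1\le t_1\le T$ and $|\sum_{s\le t}h_s(0)|\le2t_1$ for all $t\le t_1$. The input $g_i(t)=-L$ then keeps $|z_i(t)|\le2t_1L/\beta\le D/2$ for $t\le t_1+1$, so it is the input generated by these costs. Every agent has regret at least $t_1NLD/2$. ■

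For $N\ge20$, put $q=\lfloor N/10\rfloor\ge N/20$ and $\phi(\zeta)=q^{-1}\sum_{t=0}^{q-1}\zeta^t$. Then
$$\|\phi\|_2^2=\frac1q,\qquad|\phi(\zeta)|\le\min\Big\{1,\frac2{q|1-\zeta|}\Big\}\quad\text{on }\mathbb T. \tag{8}$$
The next lemma reflects the fact that an agent needs order $N$ steps to tell a common input from one that sums to zero over the network.

*Lemma 4.5:* We have $\Gamma\gtrsim N$. If $N\ge20$, then $\int|\phi|^2W\lesssim\Gamma/q$, and every trigonometric polynomial $u$ of degree at most $3q$ satisfies
$$|u(0)|\lesssim\sum_{l\ne0}l^{-4}|u(\theta_l)|. \tag{9}$$

*Proof:* Since $\Gamma\ge\frac12$, we may assume $N\ge20$. Let $J(\theta)=|\phi(e^{\mathrm i\theta})|^4$. The degree of $Ju$ is less than $5q\le N/2$, so
$$\sum_le^{-5\mathrm iq\theta_l}J(\theta_l)u(\theta_l)=0.$$
We have $J(0)=1$. By (8) and $|1-e^{\mathrm i\theta_l}|\ge4|l|/N$, we also have $J(\theta_l)\le(10/l)^4$. This proves (9).

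Now take $u(\theta)=\sum_{t=1}^{q-1}q^{-2}(q-t)h_t(\theta)$. For $l\neq0$, we have $|u(\theta_l)|=|\int|\phi|^2H_l|\le\Gamma/q$. Hence, by (9),
$$\frac{q-1}{2q}+\int|\phi|^2W=\frac\Gamma q+u(0)\lesssim\frac\Gamma q.$$
The first term on the left is at least $\frac14$ and the second is positive, which gives both remaining claims. ■

For $0\le a<b\le1$, we call $(a,b)$ a *gap* if no eigenvalue $r$ of $A(0)$ satisfies $a<|1-r|<b$. A gap limits the damping of long waves. Since the entries of the matrices are unrestricted, we prove this using only traces, in the manner of the power-sum method [14].

*Lemma 4.6:* Let $(a,b)$ be a gap, and set $\sigma=b/(16k)$ and $p=\lceil20000k^3/b\rceil$. Suppose that $a\le b/(256k^2)$ and $N\ge20p$. For real $\theta$ with $|\theta|\le1/(2p)$, the eigenvalues of $A(\theta)$ can be divided into *fast* ones, with $|1-r|\ge\sigma/2$, and nonzero *slow* ones, with
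$$\sum_{r\text{ slow}}(1-|r|)\le ka+bp^2\theta^2.$$

*Proof:* The trigonometric polynomial $\tau_t(\theta)=\operatorname{tr}A(\theta)^t$ has degree at most $t$, and $|\tau_t(\theta_l)|\le k$ by stability. Let $t\le p$. Bernstein's inequality gives $\max_{\mathbb R}|\tau_t|\le k+(\pi t/N)\max_{\mathbb R}|\tau_t|$, so $\max_{\mathbb R}|\tau_t|\le2k$. Applying it to all derivatives and summing the Taylor series, we obtain, for *complex* $\theta$ with $|\theta|\le1/p$,
$$|\tau_t(\theta)-\tau_t(0)|\le2k(e^{t|\theta|}-1)\le4kt/p. \tag{10}$$
In particular, $|\tau_t(\theta)|\le5k$.

Fix such a $\theta$, and let $r_1,\dots,r_k$ be the eigenvalues of $A(\theta)$, with $r_1$ of largest modulus. Suppose $|r_1|>1$. The sum in (1) equals $(p-1)/2$ at $\zeta=1$, so adding over $\zeta=r_i/r_1$ gives
$$\frac{p-k}2\le\sum_{t=1}^{p-1}\frac{|\tau_t(\theta)|}{|r_1|^t}\le\frac{5k}{|r_1|-1}.$$
Thus, in all cases, $|r_i|\le\Lambda:=1+20k/p$. The points $v_i=r_i/\Lambda$ lie in the closed unit disk and satisfy
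$$\Big|\sum_iv_i^t-\tau_t(0)\Big|\le24k^2t/p\qquad\text{for all }t\ge0. \tag{11}$$
For $t\le p$, this follows from (10) and $1-\Lambda^{-t}\le20kt/p$. For $t>p$, the left side is at most $2k$.

Let $\chi(v)=\sigma/(1+\sigma-v)$ and $\Psi=\chi-\chi^2=\sum_t\Psi_tv^t$. The Taylor coefficients of $\chi$ are positive, with $\chi(1)=1$ and $\chi'(1)=1/\sigma$, so $\sum_tt|\Psi_t|\le3/\sigma$. By (11),
$$\Big|\sum_i\Psi(v_i)-\operatorname{tr}\Psi(A(0))\Big|\le\frac{72k^2}{p\sigma}\le\frac1{16}.$$
For $|v|\le1$, the number $s=1-v$ has $\operatorname{Re}s\ge0$, and
$$\Psi(v)=\frac{\sigma s}{(\sigma+s)^2}=\frac1{2+s/\sigma+\sigma/s},\qquad\Psi(1)=0.$$
Hence $\operatorname{Re}\Psi\ge0$, $|\Psi|\le\min\{|s|/\sigma,\sigma/|s|\}$, and $\Psi\ge\frac14$ when $|s|=\sigma$. The gap gives $|\operatorname{tr}\Psi(A(0))|\le\frac1{16}$, so $\sum_i\operatorname{Re}\Psi(v_i)\le\frac18$. Therefore, for complex $|\theta|\le1/p$, no eigenvalue of $A(\theta)$ lies on the circle $|r-\Lambda|=\Lambda\sigma$.

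Call the eigenvalues inside this circle slow and the others fast. Since $\Lambda-1\le\sigma/2$, fast eigenvalues have $|1-r|\ge\sigma/2$, and slow ones have $|1-r|\le2\sigma<b$. Integrating over this circle shows that
$$S(\theta)=\sum_{r\text{ slow}}(1-r)=\frac1{2\pi\mathrm i}\oint(1-r)\operatorname{tr}\big[(rI-A(\theta))^{-1}\big]\,dr$$
is holomorphic for $|\theta|<1/p$. It satisfies $|S|\le2k\sigma=b/8$, and the gap gives $|S(0)|\le ka$.

The matrices $A_s$ are real, so $S(-\theta)=\overline{S(\theta)}$ for real $\theta$. Thus $\operatorname{Re}S(\theta)$ is the even part of the Taylor series of $S$. For real $|\theta|\le1/(2p)$, Cauchy's estimates give
$$\sum_{r\text{ slow}}(1-|r|)\le\operatorname{Re}S(\theta)\le ka+\frac b8\sum_{j\ge1}(p\theta)^{2j}\le ka+bp^2\theta^2.\qquad■$$

Weakly damped eigenvalues might be nearly canceled by zeros of $H_l$. The next lemma shows that the gain is large nevertheless.

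*Lemma 4.7:* Let $(a,b)$ be a gap, and let $\delta=a+1/(bN^2)$. Then $\Gamma\gtrsim1/(k^7\delta)$.

*Proof:* Take $\sigma$ and $p$ as in Lemma 4.6. If $N<20p$, then $1/\delta\le bN^2\lesssim k^3N$. If $a>b/(256k^2)$, then $\delta\ge2\sqrt{a/b}/N\ge1/(8kN)$. In both cases $\Gamma\gtrsim N$ suffices, so we may assume that Lemma 4.6 applies.

Write $\kappa(\zeta)=\zeta\phi(\zeta)^3=\sum_t\kappa_t\zeta^t$ and $Y(\theta)=\sum_t\kappa_th_t(\theta)$. The degree of $Y$ is at most $3q$. We bound the real number $Y(0)$ from above and from below, using the Blaschke factors
$$\mathsf s_r(\zeta)=\frac{|r|}r\frac{r-\zeta}{1-\bar r\zeta}\quad(0<|r|<1),\qquad\mathsf f_r(\zeta)=\frac{1-\bar r}{1-r}\frac{\zeta-r}{1-\bar r\zeta}\quad(|r|<1).$$
Both vanish at $r$ and have modulus one on $\mathbb T$. Direct computation gives
$$1-\mathsf s_r=(1-|r|)\frac{1+\zeta|r|/r}{1-\bar r\zeta},\qquad1-\mathsf f_r=\frac{(1-|r|^2)(1-\zeta)}{(1-r)(1-\bar r\zeta)}.$$
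Using also $\mathsf s_r(0)=|r|$ and $|1-\zeta|\le|1-r|+|\zeta-r|$, we obtain, on $\mathbb T$,
$$\|1-\mathsf s_r\|_2^2=2(1-|r|),\qquad\Big\|\frac{1-\mathsf f_r}{1-\zeta}\Big\|_2^2=\frac{1-|r|^2}{|1-r|^2}\le\frac2{|1-r|}, \tag{12}$$
$$|1-\zeta|\,|1-\mathsf s_r|\le4|1-r|,\qquad|1-\mathsf f_r|\le\frac{2|1-\zeta|}{|1-r|}. \tag{13}$$

We need the following cancellation property. Let a bounded sequence $(c_t)_{t\ge1}$ satisfy the recurrence with characteristic polynomial $\Pi$. If $\sum_tv_t\zeta^t$ equals $\zeta\Pi(\zeta)$ times a function holomorphic near the closed disk, then $\sum_tv_tc_t=0$. This follows by expanding that function and applying the recurrence to each term.

*Upper bound.* Let $0<|\theta_l|\le1/(2p)$. Let $\mathcal B$ be the product of $\mathsf s_r$ over the slow eigenvalues of $A(\theta_l)$ and of $\mathsf f_r$ over the fast ones. The cancellation property applies to $\kappa-\kappa(1-\mathcal B)^2=\kappa\mathcal B(2-\mathcal B)$, so
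$$Y(\theta_l)=\int\kappa(\zeta)\big(1-\mathcal B(\zeta)\big)^2H_l(\bar\zeta).$$
On $\mathbb T$, $|1-\mathcal B|$ is at most the sum of the distances of its $k$ factors from $1$. By (8), (12), and Lemma 4.6,
$$|Y(\theta_l)|\le\Gamma\|\phi(1-\mathcal B)\|_2^2\le k\Gamma\Big(2ka+2bp^2\theta_l^2+\frac{16k}{q^2\sigma}\Big)\lesssim k^7\Gamma\delta l^2.$$
If $|\theta_l|>1/(2p)$, then $q\ge p\ge1/b$ gives
$$|Y(\theta_l)|\le\Gamma/q\le\Gamma b\le4\Gamma bp^2\theta_l^2\lesssim k^6\Gamma\delta l^2.$$
Now (9) yields
$$|Y(0)|\lesssim k^7\Gamma\delta. \tag{14}$$

*Lower bound.* Consider the eigenvalues of $A(0)$ in the open unit disk. Let $\mathcal B_1$ be the product of $\mathsf s_r$ over those with $|1-r|\le a$, and let $\mathcal B_2$ be the product of $\mathsf f_r$ over those with $|1-r|\ge b$.

Since the $\varepsilon_t$ are real, every $v=\sum_{t\ge1}v_t\zeta^t$ holomorphic near the closed disk satisfies $\sum_tv_t\varepsilon_t=2\int vW$. Together with $\kappa(1)=1$ and the cancellation property for $(\varepsilon_t)$, this gives
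$$Y(0)=1+2\int\kappa\,(1-\mathcal B_1\mathcal B_2)\,W.$$
On $\mathbb T$ we have $\kappa=|\phi|^2\eta$, where $\eta=\zeta^q\phi$ satisfies $|\eta-1|\le2q|1-\zeta|$ and $|\eta|\le2/(q|1-\zeta|)$. Write
$$\eta(1-\mathcal B_1\mathcal B_2)=(1-\mathcal B_1)+(\eta-1)(1-\mathcal B_1)+\eta\mathcal B_1(1-\mathcal B_2).$$
The first term has nonnegative real part. By (13), the other two have moduli at most $8kqa$ and $4k/(qb)$. Since $W>0$, Lemma 4.5 gives
$$1-Y(0)\le2\Big(8kqa+\frac{4k}{qb}\Big)\int|\phi|^2W\lesssim k\Gamma\delta.$$
Adding (14), we obtain $1\lesssim k^7\Gamma\delta$. ■

We turn to (4)–(5). In an eigenspace of $P$ with eigenvalue $\mu$, the transfer function from $-\mathbf g/\beta$ to $\mathbf z$ is $1/\Delta_\mu$, where
$$\Delta_\mu(r)=r-1+\mu Z(r),\qquad Z(r)=\frac1k\sum_{m=0}^{k-1}\frac1{1-(1-a_m)/r}.$$
The characteristic polynomial of the state matrix is $\Delta_\mu(r)\prod_{m=1}^{k-1}(r-1+a_m)$.

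*Lemma 4.8:* For $0<\mu\le1$, all roots of this polynomial lie in the open unit disk. If also $\mu\ge(3n)^{-2}$, then $|\Delta_\mu|\ge\sqrt\mu/(8kK)$ on $\mathbb T$.

*Proof:* By symmetry, take $r=e^{\mathrm i\omega}$ with $0\le\omega\le\pi$. Let $y=|r-1|\le2$ and
$$Q_m=|1-(1-a_m)/r|^2=a_m^2+(1-a_m)y^2\ge y^2/4.$$
If $y^2\ge3\mu$, then $|\Delta_\mu|\ge y-2\mu/y\ge\sqrt{\mu/3}$.

Otherwise $y^2<3$, so $\cos(\omega/2)\ge\frac12$. The $m$th summand in $Z$ equals $(a_m-(1-a_m)(r-1))/Q_m$, and $e^{-\mathrm i\omega/2}(r-1)$ is purely imaginary. Hence
$$|\Delta_\mu|\ge\operatorname{Re}\big(e^{-\mathrm i\omega/2}\Delta_\mu\big)=\frac{\mu\cos(\omega/2)}k\sum_m\frac{a_m}{Q_m}\ge\frac{\sqrt\mu}{2k}\max_m\frac1{a_m/\sqrt\mu+3\sqrt\mu/a_m}.$$
The intervals $[a_m/K,a_mK]$ cover $[1/(3n),1]$. If $\sqrt\mu$ lies in one of them, the maximum is at least $1/(4K)$. This proves the second claim.

The same estimates show that no root lies on $\mathbb T$ for any $\mu\in(0,1]$. At $\mu=0$, the roots are $1-a_m\in(0,1)$, for $m\ge1$, and the simple root $1$, whose derivative in $\mu$ is $-Z(1)<0$. So all roots lie in the open disk for small $\mu>0$, and by continuity for all $\mu\in(0,1]$. ■

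We can now prove the three results.

*Proof (Theorem 4.1):* For (a), the pair $(0,b)$ is a gap. Lemma 4.7 gives $\Gamma\gtrsim k^{-7}bN^2$, and Lemma 4.4 gives the claim.

For (b), let $K_0=n^{1/(2k-1)}$. The $k$ intervals $(K_0^{-2m},K_0^{2-2m})$, $m=1,\dots,k$, are disjoint, and $A(0)$ has at most $k-1$ eigenvalues other than $1$. So one of these intervals is a gap. For that $m$, we have $K_0^{2m-1}\in[1,n]$, so some power of two $N\in[4,n]$ is within a factor of four of $K_0^{2m-1}$. On this cycle,
$$\delta=K_0^{-2m}+K_0^{2m-2}/N^2\lesssim1/(K_0N).$$
Lemma 4.7 gives
$$\Gamma\gtrsim k^{-7}n^{1/(2k-1)}N, \tag{15}$$
and Lemma 4.4 completes the proof. ■

*Proof (Theorem 4.2):* Each multiplier sums to zero over the agents. The network averages therefore satisfy $\bar z(t+1)=\bar z(t)-\bar g(t)/\beta$. With Lemma 4.8 and the roots at $\mu=0$ found in its proof, this gives admissibility.

Let $\tilde z_i=z_i-\bar z$, and let $U=\sum w_{ij}\|z_i-z_j\|^2$, summed over the edges. We use a standard estimate for Metropolis weights [15]. A vertex is adjacent to at most three vertices of a shortest path, so the degrees along such a path sum to at most $3N$, and the reciprocal weights sum to at most $12N$. By the Cauchy–Schwarz inequality, $\|z_i-z_j\|^2\le12NU$ for all $i,j$ and all $\mathbf z$. It follows that $\sum_i\|\tilde z_i\|^2\le6N^2U$, so $\rho\ge(3n)^{-2}$. Moreover,
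$$\max_i\|\tilde z_i\|\le\sqrt{12NU},\qquad\frac1N\sum_i\|\tilde z_i\|\le\sqrt{U/(N\rho)}. \tag{16}$$

Extend $\mathbf g$ by zero after time $T$. Lemma 4.8 and Parseval's identity, applied in each eigenspace of $P$ with $\mu>0$, give $\sum_tU(t)\le(8kK/\beta)^2NL^2T$. Since $U(1)=0$,
$$\sum_{t=1}^{T+1}\sqrt{U(t)}\le8kK\sqrt N\,LT/\beta. \tag{17}$$

As $g_i(t)\in\partial f_i^t(z_i(t+1))$, we have
$$\begin{aligned}f_i^t(z_j(t))-f_i^t(z^\star)&\le L\|z_j(t)-z_i(t+1)\|+g_i(t)^{\mathsf T}(z_i(t+1)-z^\star)\\&\le L\|\tilde z_j(t)\|+2L\|\tilde z_i(t+1)\|+\frac{L^2}\beta+g_i(t)^{\mathsf T}(\bar z(t+1)-z^\star).\end{aligned}$$
Summed over $i$, the last term is at most $\frac{N\beta}2(\|\bar z(t)-z^\star\|^2-\|\bar z(t+1)-z^\star\|^2)$. Hence
$$\mathsf R^j(T)\le\frac{N\beta D^2}2+\frac{NL^2T}\beta+NL\sum_{t=1}^T\|\tilde z_j(t)\|+2L\sum_{t=1}^T\sum_i\|\tilde z_i(t+1)\|.$$
The first bound in (16) and (17) give the first inequality in (6). Averaging over $j$ and using the second bound in (16) gives the other. The optimized bounds follow from $K\le3n^{1/(2k-1)}$. ■

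*Proof (Corollary 4.3):* Let $N\in[4,n]$ be a power of two. Replace each vertex of $\mathcal C_N$ by a group of $n/N$ vertices, and join consecutive groups completely. The Laplacian of this graph acts as that of $\mathcal C_N$ on vectors that are constant on groups, and as $\frac12I$ on their orthogonal complement. Thus $\rho=\sin^2(\pi/N)\ge4/N^2$, and the rule is admissible on $\mathcal C_N$.

Choose $N$ by Theorem 4.1(b), and give each agent the cost of its group. Every agent then follows the corresponding trajectory on $\mathcal C_N$, and the regret is multiplied by $n/N$. The claim follows from $\sqrt N\ge\rho^{-1/4}$. ■

*Remark 4.9 (Storage and Tuning):* One, two, and three variables per agent lose factors of order $n^{1/2}$, $n^{1/6}$, and $n^{1/10}$, respectively. By Theorems 4.1(b) and 4.2, order $\log n/\log\log n$ variables are necessary and sufficient for a polylogarithmic loss. The tradeoff also persists when the penalty uses no network information. For $\beta=(L/D)\sqrt T$, inequalities (6), (7), and (15) give matching bounds of order $n^{1/(2k-1)}N^2LD\sqrt T$, at the worst $N\le n$ and up to factors polynomial in $k$.

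## V. Example

For the ADMM on a ring of $N$ sensors, the resonance can be computed exactly. With $\mu=\sin^2(\pi/N)$, recursion (3) gives
$$H_1(1/r)=\frac{r-1}{(r-1)^2+\mu r+\mu(r-1)}.$$
Choose $r=e^{\mathrm i\omega}$ with $2\sin(\omega/2)=\sin(\pi/N)$. Then $(r-1)^2=-\mu r$, so $H_1(1/r)=1/\mu\ge N^2/\pi^2$. The harmful input is thus a sinusoidal pattern of gradients that circles the ring about once every $2N$ steps. By Lemma 4.8, the rule (4)–(5) with $k=2$ and $n=N$ has the same storage as (3) and amplifies this input by only $\mathcal O(N^{4/3})$.

## VI. Conclusion and Future Work

On cycles and over long horizons, the regret bound of [1] has the best order that a fixed admissible linear rule can achieve. Rules of order $k$ designed for at most $n$ agents lose a factor $n^{1/(4k-2)}$ over $N^{3/2}\sqrt T$ at the worst size, up to factors polynomial in $k$, and leaky multipliers attain this exponent.

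We have not optimized the powers of $k$ or bounded $T_0$. The lower bounds do not cover nonlinear rules, or coefficients that vary with time, with the agent, or (apart from the penalty) with the horizon. It would be of interest to know which of these freedoms can replace memory.
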